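\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\bC{\mathbf C}
\def\one{\mathbf 1}
\def\OPT{\textsc{Opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cost}{\operatorname{cost}}

\title{Nearly Tight Time--Approximation Trade-offs for Objective-robust Set Cover\\ under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study {\sc SetCover} when the cost vector ranges over an affine uncertainty set with $k$ non-negative generators. Assuming the randomized Exponential Time Hypothesis, we determine the time needed to approximate the robust optimum within a factor $\rho$, up to polylogarithmic factors (in $k$ and the number of elements) in both the ratio and the exponent. It is $2^{k/\rho^2}$, times a polynomial in the input length, for polyhedral and for ellipsoidal perturbation sets. It drops to $2^{k/\rho^4}$ for ellipsoids whose defining matrix has an entrywise positive inverse. In particular, the factor $\sqrt k$ in Elbassioni's black-box reduction for polyhedral uncertainty is optimal, up to polylogarithmic factors, among all polynomial-time algorithms. The number of sets in our hard instances is allowed to be superpolynomial in $k$.
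\end{abstract}

\section{Introduction}

When the costs in an optimization problem are only known to lie in some set, robust optimization \cite{BEN09} asks for a solution whose largest possible cost is small. For discrete problems, one would like to reuse an algorithm for the {\it nominal} problem, in which the costs are known. Bertsimas and Sim \cite{BS03} showed how to do this for budget uncertainty. Elbassioni \cite{Elb19} gave reductions for much wider classes of polyhedral and ellipsoidal uncertainty, based on rounding the LP relaxation of the nominal problem. Several of his guarantees grow like the square root of the number of generators of the uncertainty set, and he asked whether they can be improved significantly.

In this paper, we address this question for the two reductions in \cite{Elb19} that use negatively correlated rounding. We work with {\sc SetCover}, the example given there of a problem that admits such a rounding. Our lower bounds concern explicitly given instances, so they apply to all algorithms, black-box or not. We match them with an algorithm at every time scale from polynomial to exponential.

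\subsection{The Robust {\sc SetCover} Problem}

Let $S_1,\ldots,S_n$ be subsets of a finite set $V$, and let $\cS\subseteq\{0,1\}^n$ consist of the incidence vectors of the covers of $V$. The uncertainty set is
\[
\cC=\Big\{c^0+\sum_{r=1}^k\delta_rc^r~:~\delta\in\cD\Big\},
\]
where $c^0\in\RR^n_+$ is the nominal cost and $c^1,\ldots,c^k\in\RR^n_+$ are the {\it generators}. The {\it perturbation set} $\cD$ is one of
\[
\cD_1:=\{\delta\in\RR^k_+:~A\delta\le b\},\qquad\qquad \cD_2:=\{\delta\in\RR^k_+:~\|D^{-1}\delta\|_2\le1\}.
\]
Here $A$ and $b$ are non-negative, $A$ has no zero column, and $D$ is symmetric positive definite. We write $\kappa:=\lambda_{\max}(D)/\lambda_{\min}(D)$. Inequalities between vectors or matrices, and maxima and powers of vectors, are taken entrywise. Logarithms written $\log$ are binary.

Let $\bC$ be the $n\times k$ matrix with columns $c^1,\ldots,c^k$. Its $j$th row $u^j\in\RR^k_+$ is the {\it load} of the set $S_j$. Define $h(y):=\max_{\delta\in\cD}\delta^Ty$. On $\RR^k_+$, the function $h$ is monotone, subadditive and positively homogeneous. The robust problem is
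\[
\OPT_R=\min_{x\in\cS}\ \cost(x),\qquad\text{where }\ \cost(x):=\max_{c\in\cC}c^Tx=(c^0)^Tx+h(\bC^Tx).
\]

\subsection{Example: {\sc RepresentativeSelection}}

Suppose that every $S_j$ is a singleton. We then call the elements of $V$ {\it groups}, and the sets that cover a group its {\it options}. Since the cost is monotone, the robust optimum is attained by a {\it selection}, which takes one option from each group.

Given a fractional cover $x$, pick one option in each group, independently across groups and with probabilities proportional to $x$. Option $j$ is picked with probability at most $x_j$. Any set of options is picked with probability at most the product of the individual probabilities. In the terminology of \cite{Elb19}, this is an $\alpha$-{\sc Ancrr} integrality gap verifier with $\alpha=1$. All our lower bounds hold for this special case.

\subsection{Guarantees and the Complexity Assumption}

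\begin{definition}
An algorithm is $\rho$-\emph{robust with probability} $\pi$ if, with probability at least $\pi$, it returns $\widehat x\in\cS$ with $\cost(\widehat x)\le\rho\cdot\OPT_R$. If $\pi=1-o(1)$, it is $\rho$-\emph{robust-with-high-probability}.
\end{definition}

The {\it randomized Exponential Time Hypothesis} (rETH) asserts that, for some $\epsilon>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\epsilon N})$. By the sparsification lemma \cite{IPZ01}, it makes no difference whether $N$ counts clauses or variables.

\subsection{Summary of Main Results}

The guarantees in the fourth and seventh rows of \cite[Table 1]{Elb19} have the form $O(\alpha\sqrt{Wk\log k})$, where $W$ measures the width of the uncertainty set. For $\cD_1$, $W$ is the product of two ratios, one between entries of $A$ and one between positive entries of $\bC$. For $\cD_2$ with $D^{-1}>0$, the first ratio is replaced by $\kappa$.

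Table~\ref{tab} compares these guarantees with our results for {\sc SetCover}. The lower bounds are proved in Theorem~\ref{lb} and assume rETH. The upper bounds are proved in Theorem~\ref{ub} and Lemma~\ref{ball} and are unconditional.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Perturbation set & Ratio in \cite{Elb19} & Best polynomial-time ratio & Time for ratio $\rho$\\
\hline\hline
$\cD_1$ & $\sqrt{Wk}$ & $k^{1/2}$ & $2^{k/\rho^2}$\\\hline
$\cD_2$ & --- & $\min\{\kappa,k^{1/2}\}$ & $2^{k/\rho^2}$\\\hline
$\cD_2$; $D^{-1}>0$ & $\sqrt{Wk}$, with $W\ge\kappa$ & $\min\{\kappa,k^{1/4}\}$ & $2^{k/\rho^4}$\\\hline
\end{tabular}
\caption{Summary of the bounds, under rETH. Factors polylogarithmic in $k$ and $|V|$ are omitted from ratios and exponents, and polynomial factors are omitted from running times. The third column takes $\kappa$ to be a fixed power of $k$. The last column is the worst case over $\kappa$.}
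\label{tab}
\end{table}

The polyhedral lower bound holds with $\alpha=W=1$, where the guarantee of \cite{Elb19} is $O(\sqrt{k\log k})$. That guarantee can therefore be improved by at most a polylogarithmic factor. For ellipsoids with $D^{-1}>0$ there is room for a polynomial improvement, and the table shows how much. The second row shows that the better exponent depends on the sign condition.

Like the guarantees in \cite{Elb19} that they address, our bounds are in terms of $k$ and place no restriction on $n$. In the polynomial-time regime, where $\rho$ is $k^{1/2}$ or $k^{1/4}$ divided by a polylogarithm, the hard instances have quasi-polynomially many sets in $k$. We do not prove these lower bounds for $n=\poly(k)$, and we make no claim about the other rows of \cite[Table 1]{Elb19}.

\subsection{Some Related Work}

The survey \cite{BK18} covers robust discrete optimization under convex uncertainty. For {\sc RepresentativeSelection} with $k$ scenarios, which is the case where $\cD$ is a simplex, Kasperski, Kurpisz and Zieli\'nski \cite{KKZ14} excluded the ratio $\log^{1-\epsilon}k$ unless NP has quasi-polynomial algorithms. Goerigk and Lendl \cite{GL20} showed that, under locally budgeted uncertainty, the problem inherits the inapproximability of {\sc SetCover}.

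The intermediate problem in Section~\ref{s-gap} is a special case of {\sc RedBlueSetCover} \cite{CDKM00}, with groups as blue elements and colors as red elements. That problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ \cite{DS04}. Under a dense-versus-random conjecture, it is hard to approximate within roughly the fourth root of the number of sets \cite{CMV23}. Through the encoding in Section~\ref{s-lb}, these results give lower bounds for $\cD_1$, but they do not give the exponent $1/2$. For the tight trade-off we need instances in which the number of groups is barely larger than the gap itself.

Tight trade-offs between running time and ratio are known for other problems, such as independent set \cite{CLN13}. Reductions of subexponential size that merge variables into blocks appear in \cite{AIM14,BPR16,DM18}; our partition into blocks is of the kind used in \cite{BPR16}. Encoding labels by a disperser to obtain a large gap is an idea of Umans \cite{Uma99}. Claim~\ref{container} is a weighted form of the Kleitman--Winston container algorithm \cite{KW82}. Containers were applied to random sub-instances of constraint satisfaction problems by Blais and Seth \cite{BS24}. On the algorithmic side, splitting an optimal cover into pieces that can be enumerated is familiar from \cite{CKW09}, and our two-level rounding follows \cite{GKR00}.

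\medskip

\noindent{\bf Outline of the techniques.} For the lower bounds, we cut a gap constraint satisfaction instance into small blocks and encode the assignments of each block by colors. A group is a random set of blocks, and its options are their consistent assignments. A container argument shows that a fixed small set of colors is exponentially unlikely to serve a random group. Hence very few groups suffice, which keeps the number of generators, one for each pair (group, color), small. For the algorithm, we show that an optimal cover has few load entries that are large relative to a central vector of the unit ball of $h$. We split the cover into pieces with even fewer large entries, enumerate their patterns, and let a convex program combine them.

\section{Lower Bounds for Robust {\sc RepresentativeSelection}}

\subsection{A Gap Construction with Few Groups}\label{s-gap}

We start from the quasi-linear PCP theorem. The form below follows from the bounded-degree constraint graphs of \cite{Din07} by subdividing each edge and, if needed, taking disjoint copies.

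\begin{fact}[\cite{Din07}]\label{pcp}
There are positive integers $d,\xi_0$, a constant $\epsilon_0>0$, a finite alphabet $\Sigma$, and a polynomial-time map with the following properties. It takes a 3-CNF formula $\Phi$ with $N$ clauses, $N$ large, to a bipartite graph with $N'$ vertices, $N\le N'\le N\log^{\xi_0}N$, and maximum degree at most $d$. Each edge carries a constraint on the values in $\Sigma$ of its two ends. If $\Phi$ is satisfiable, some assignment satisfies all constraints. Otherwise, every assignment violates at least $\epsilon_0N'$ of them.
\end{fact}

A {\it colored instance} with parameters $(G,s,s_0,L)$ consists of $G$ non-empty groups of options and a palette of $\Gamma:=sL$ colors. Each option carries exactly $s_0\le s$ colors.

\begin{lemma}\label{gap}
There are constants $\eta\in(0,1)$ and $\xi_1\in\mathbb N$ such that the following holds for all large $N$. Let $\Phi$ be a 3-CNF formula with $N$ clauses, and let $L,\ell$ be positive integers with $\log(NL)\le\ell\le N^{1/\xi_1}$. In randomized time $2^{o(N)}$, one can either correctly report that $\Phi$ is unsatisfiable, or output a colored instance with
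\[
G\le L\ell^{\xi_1},\qquad s\le N\ell^{\xi_1},\qquad s/s_0\le\ell^{\xi_1},
\]
such that:
\begin{itemize}
\item[(i)] if $\Phi$ is satisfiable, some selection has all its colors in a set $Z^*$ of $s$ colors;
\item[(ii)] if $\Phi$ is unsatisfiable then, except with probability $o(1)$, any instance that is output has the following property. For every selection and every set $Z$ of at most $\eta\Gamma$ colors, there are at least $\eta Gs_0$ pairs $(g,\chi)$ such that $\chi\notin Z$ and the option selected in group $g$ carries $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Fact~\ref{pcp}. Set $\xi_1:=2\xi_0+8$ and $m:=\ell^{\xi_0+4}$. Then $m^2\le N\le N'\le N\ell^{\xi_0}$. The construction has three steps.

\medskip
\noindent{\bf Blocks and labels.} Cut the left side of the graph into blocks of $m$ vertices, the last one possibly smaller. Call two right vertices {\it related} if they have neighbors in a common left block. A vertex is related to at most $d^2m$ others, so the right side splits greedily into at most $d^2m+1$ classes of pairwise unrelated vertices. Cut each class into blocks in the same way.

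The total number of blocks is $B=\Theta(N'/m)$, and $m\le B\le N'$. Each block is adjacent to at most $\Delta:=dm$ others. A right block contains at most one vertex adjacent to a given left block, so any two blocks are joined by at most $d$ edges.

A {\it label} of a block is an assignment to its vertices; labels of different blocks are regarded as distinct. Each block has at most $2^a$ labels, where $a:=m\lceil\log|\Sigma|\rceil$. Two labels of different blocks {\it conflict} if together they violate a constraint. A set of labels is {\it consistent} if it has at most one label per block and no conflicts. If $\Phi$ is unsatisfiable, any choice of one label per block has at least $\epsilon_0N'/d$ conflicting pairs. Since $\Delta B=O(N')$, there is a constant $\epsilon\in(0,1)$ such that
\begin{equation}\label{conf}
\text{every choice of one label per block has at least $\epsilon\Delta B$ conflicting pairs.}
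\end{equation}

\begin{claim}\label{container}
Suppose \eqref{conf} holds and each block $v$ has a list $\Lambda_v$ of at most $L$ labels. Let $f:=B(1+\ln L)/(\epsilon\Delta)$. There is a family $\cT$ of at most $(BL+1)^f$ sets of blocks, each of size at most $(1-\epsilon/2)B$, such that the blocks of every consistent set $I\subseteq\bigcup_v\Lambda_v$ lie in a single member of $\cT$.
\end{claim}

\begin{proof}
Fix $I$. We maintain lists $\Lambda'_v$, initially equal to $\Lambda_v$, and a set $F\subseteq I$, initially empty. The {\it degree} of a listed label is the sum, over the non-empty lists $\Lambda'_u$, of the fraction of $\Lambda'_u$ that conflicts with it.

Suppose at most $\epsilon B/2$ lists are empty. Choose a uniform label from each non-empty list, independently, and an arbitrary label for each other block. At most $\epsilon\Delta B/2$ conflicts involve blocks with empty lists. By \eqref{conf}, at least $\epsilon\Delta B/2$ conflicts do not. The expected degrees of the chosen listed labels therefore sum to at least $\epsilon\Delta B$, so some listed label has degree at least $\epsilon\Delta$. Let $\sigma$ be the first such label in a fixed order.
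\begin{itemize}
\item If $\sigma\notin I$, delete $\sigma$ from its list.
\item If $\sigma\in I$, add $\sigma$ to $F$ and delete all labels that conflict with it. Its degree is $0$ from then on.
\end{itemize}
Each step deletes some label, and no label of $I$ is ever deleted. Stop when more than $\epsilon B/2$ lists are empty, and let $T$ be the set of blocks with non-empty lists. Then $T$ contains the blocks of $I$.

Give a non-empty list the potential $1+\ln|\Lambda'_v|$, and an empty list the potential $0$. Deleting a fraction $x$ of a list lowers its potential by at least $x$. So each addition to $F$ lowers the total potential by at least $\epsilon\Delta$, and $|F|\le f$. A label examined during the process lies in $I$ if and only if it lies in the final set $F$. Hence $F$ determines the whole process, and with it $T$. There are at most $(BL+1)^f$ choices for $F$.
\end{proof}

\noindent{\bf Colors.} The palette is $[B]\times[a]\times[L]$, so $s=Ba=O(N')$. The $aL$ colors with first coordinate $v$ {\it belong} to block $v$. Each label of $v$ receives the $a$ colors $(v,i,\pi_i)$, $i\in[a]$. All the $\pi_i\in[L]$ are uniform and independent, across labels as well.

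\begin{claim}\label{disp}
With probability $1-o(1)$, for every block $v$ and every set $Z_v$ of at most $aL/256$ colors belonging to $v$, fewer than $L$ labels of $v$ have at least $a/2$ of their colors in $Z_v$.
\end{claim}

\begin{proof}
Fix $v$, $Z_v$ and a label, and let $H$ be the number of its colors in $Z_v$. Then $H$ is a sum of $a$ independent indicators whose means average at most $1/256$. By the AM--GM inequality, $\EE[256^H]\le2^a$, so $\Pr[H\ge a/2]\le 2^a/16^a=8^{-a}$. There are at most $2^{aL}$ choices for $Z_v$ and at most $2^{aL}$ choices for a set of $L$ labels. The failure probability is thus at most $B\cdot4^{aL}\cdot8^{-aL}\le B2^{-a}=o(1)$.
\end{proof}

\noindent{\bf Groups.} Set
\[
q:=\lceil B/\ell^{\xi_0+1}\rceil,\qquad G:=\lceil256\,\Gamma/(\epsilon^2q)\rceil,\qquad \eta:=\epsilon/1024 .
\]
Note that $\ell^3\le q\le B$. For each $g\in[G]$, draw a uniform set $Q_g$ of $q$ blocks, independently. The options of group $g$ are the consistent sets that have one label for each block of $Q_g$ and no other labels. An option carries the $s_0=qa$ colors of its labels. If some group has no option, then $\Phi$ is unsatisfiable, and we report this.

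We have $s=O(N\ell^{\xi_0})$, $s/s_0\le\ell^{\xi_0+1}$ and $G=O(aLB/q)=O(L\ell^{2\xi_0+5})$, which gives the stated bounds. A group has at most $2^{aq}$ options, where
\[
aq\le s/\ell^{\xi_0+1}+a=O(N/\ell+\sqrt N)=o(N).
\]
As $L\le2^\ell=2^{o(N)}$, the construction takes time $2^{o(N)}$. For (i), take the $B$ labels given by a satisfying assignment and let $Z^*$ be the set of their colors.

It remains to prove (ii). Let $\Phi$ be unsatisfiable, and fix colors for which the conclusion of Claim~\ref{disp} holds. Fix a set $Z$ of at most $\eta\Gamma$ colors. Call a block {\it crowded} if more than $aL/256$ of its colors lie in $Z$. At most $256\eta B=\epsilon B/4$ blocks are crowded. For a crowded block let $\Lambda_v:=\emptyset$. For any other block, let $\Lambda_v$ consist of its labels with at least $a/2$ colors in $Z$, so that $|\Lambda_v|<L$.

Apply Claim~\ref{container}, and enlarge every member of $\cT$ by the crowded blocks. Each enlarged set $T$ misses at least $\epsilon B/4$ blocks. Call $g$ {\it weak} for $Z$ if $|Q_g\setminus T|\le\epsilon q/8$ for some enlarged $T$. We have $\ln|\cT|\le f\ln(BL+1)=O(B\ell^2/m)=O(q/\ell)$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63},
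\[
\Pr[g\text{ is weak for }Z]\le|\cT|\,e^{-\epsilon^2q/32}\le e^{-\epsilon^2q/64}.
\]
The probability that at least $G/2$ groups are weak for $Z$ is therefore at most
\[
2^Ge^{-\epsilon^2qG/128}\le e^{-\epsilon^2qG/256}\le e^{-\Gamma}.
\]
There are at most $2^\Gamma$ sets $Z$. So, with probability $1-o(1)$, each of them has fewer than $G/2$ weak groups.

Now take any option of a group $g$ that is not weak for $Z$. Those of its labels that lie in the lists $\Lambda_v$ form a consistent set, so their blocks lie in some enlarged $T$. More than $\epsilon q/8$ blocks of $Q_g$ lie outside $T$. Such a block is not crowded, and its label is not in its list. Hence that label has more than $a/2$ colors outside $Z$. Every selection thus yields at least
\[
\frac G2\cdot\frac{\epsilon q}8\cdot\frac a2=\frac{\epsilon}{32}\,Gs_0\ge\eta Gs_0
\]
pairs as required in (ii).
\end{proof}

\subsection{Lower Bounds for Polyhedral and Ellipsoidal Uncertainty}\label{s-lb}

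\begin{theorem}\label{lb}
Assume rETH. There is an absolute constant $\xi$ with the following property. Let $p\in\{1,2\}$. Let $\rho=\rho(k)$ be a non-decreasing function with positive integer values, computable in time $\poly(k)$, such that $\rho(k)\le k^{1/(2p)}/\log^\xi k$ for all large $k$. Consider robust {\sc RepresentativeSelection} with $c^0=0$, $0/1$ generators and $|V|\le k$, in any one of the following cases:
\begin{itemize}
\item[(a)] $p=1$ and $\cD=\cD_1$, where $b=\one$ and $A$ is a $0/1$ matrix with one $1$ in each column;
\item[(b)] $p=1$ and $\cD=\cD_2$, where $\kappa\le\rho\log^\xi k$;
\item[(c)] $p=2$ and $\cD=\cD_2$, where $D^{-1}>0$ and $\kappa\le\rho\log^\xi k$.
\end{itemize}
Then no algorithm that runs in time $2^{k/(\rho^{2p}\log^\xi k)}$, times a polynomial in the input length, is $\rho$-robust with probability $2/3$.
\end{theorem}

\begin{proof}
Set $\xi:=8\xi_1$ and suppose that such an algorithm exists. We use it to decide a formula $\Phi$ with $N$ clauses, $N$ large, in time $2^{o(N)}$.

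\medskip
\noindent{\bf Choice of the parameters.} Let $\tau(k):=k/\rho(k)^{2p}$. For large $k$ we have $\tau(k)\ge\log^{16\xi_1}k$. Since $\rho$ is non-decreasing, we also have $\tau(k)\le2\tau(k-1)$. Let $k\ge2$ be the least integer with $\tau(k)\ge N\lceil\log k\rceil^{7\xi_1}$, and set $\ell:=\lceil\log k\rceil$. Then $k\ge N$ and, by minimality,
\begin{equation}\label{tau}
N\ell^{7\xi_1}\le\tau(k)\le2N\ell^{7\xi_1}.
\end{equation}
Comparing with $\tau(k)\ge\log^{16\xi_1}k$ gives $\ell^{9\xi_1}=O(N)$. Hence $\ell\le N^{1/\xi_1}$ and $k=2^{o(N)}$, so $k$ can be found by search in time $2^{o(N)}$.

Let $L=K^2$ be the least perfect square that is at least $(\rho\ell^{\xi_1})^p$. Then $L\le4(\rho\ell^{\xi_1})^p$, and \eqref{tau} gives $NL\le k$. Apply Lemma~\ref{gap}. Unless it reports unsatisfiability, we obtain a colored instance with
\[
G\Gamma\le NL^2\ell^{2\xi_1}\le16N\rho^{2p}\ell^{6\xi_1}\le k .
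\]

\noindent{\bf The generators.} Index $G\Gamma$ of the $k$ coordinates by the pairs $(g,\chi)$ of a group and a color, and call the others {\it spare}. Let $c^{(g,\chi)}_j:=1$ if option $j$ is in group $g$ and carries $\chi$. All other entries of $\bC$ are $0$.

The cost of a selection $x$ is $h(y)$, where $y:=\bC^Tx$ is a $0/1$ vector with $Gs_0$ ones. We use the following vectors in the two cases of Lemma~\ref{gap}.

In case (i), let $z$ be the indicator vector of $[G]\times Z^*$. The selection given by the lemma has $y\le z$, and $\|z\|_2^2=Gs$.

In case (ii), take any selection. Let
\[
\bar\theta:=\frac{Gs_0}{\eta\Gamma}\le\frac{G}{\eta L}\le G,
\]
and let $Z$ be the set of colors $\chi$ with $\sum_gy_{g,\chi}>\bar\theta$. Then $|Z|\le\eta\Gamma$. Obtain $y'$ from $y$ by setting to zero the coordinates whose color is in $Z$, and put $\theta_\chi:=\sum_gy'_{g,\chi}$. By (ii),
\begin{equation}\label{spread}
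y^Ty'=\|y'\|_2^2=\sum_\chi\theta_\chi\ge\eta Gs_0,\qquad\text{and}\qquad\theta_\chi\le\bar\theta\ \text{ for all }\chi .
\end{equation}

Let $\Pi$ be the orthogonal projection that replaces each coordinate $(g,\chi)$ by the average over $g$ of the coordinates of color $\chi$. Let $\Pi_0$ be the orthogonal projection that replaces it by the average of all $G\Gamma$ non-spare coordinates. Both send the spare coordinates to $0$. Note that $\Pi\Pi_0=\Pi_0$, $\Pi\ge0$ and $\Pi z=z$.

\begin{claim}\label{ca}
Let $\cD$ be defined by $\delta\ge0$, $\sum_g\delta_{g,\chi}\le1$ for each color $\chi$, and $\delta_r\le1$ for each spare $r$. Then $\OPT_R\le s$ in case (i), and $\OPT_R>\eta Ls$ in case (ii).
\end{claim}

\begin{proof}
Here $h(y)=\sum_\chi\max_gy_{g,\chi}$ is the number of colors used by the selection. In case (ii), the set of used colors must have more than $\eta\Gamma$ members, since no selected option carries a color outside it.
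\end{proof}

\begin{claim}\label{cb}
Let $D:=K\Pi_0+(\Pi-\Pi_0)+K^2(I-\Pi)$. Then $\kappa\le L$. Moreover, $\OPT_R\le\sqrt{2Gs}$ in case (i), and $\OPT_R\ge\eta^2L\sqrt{Gs_0}/3$ in case (ii).
\end{claim}

\begin{proof}
The matrices $\Pi_0$, $\Pi-\Pi_0$ and $I-\Pi$ are mutually orthogonal projections that sum to $I$. So the eigenvalues of $D$ lie in $\{1,K,K^2\}$.

In case (i), $\|\Pi_0z\|_2^2=(Gs)^2/(G\Gamma)=Gs/L$. Hence
\[
h(y)^2\le h(z)^2\le\|Dz\|_2^2\le L\|\Pi_0z\|_2^2+\|z\|_2^2=2Gs.
\]

In case (ii), let $\delta_{g,\chi}:=y'_{g,\chi}+(\bar\theta-\theta_\chi)/G$, and let $\delta$ vanish on the spare coordinates. Its entries lie in $[0,2]$ and sum to $\bar\theta\Gamma$, so $\|\delta\|_2^2\le2Gs_0/\eta$. The entries of each color sum to $\bar\theta$. Hence $\Pi\delta=\Pi_0\delta$, and $\|\Pi_0\delta\|_2^2=\bar\theta^2\Gamma/G\le Gs_0/(\eta^2L)$. It follows that
\[
\|D^{-1}\delta\|_2\le\frac{\|\Pi_0\delta\|_2}{K}+\frac{\|\delta\|_2}{L}\le\frac{3\sqrt{Gs_0}}{\eta L}.
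\]
By \eqref{spread}, $\delta^Ty\ge\eta Gs_0$. The claim follows from $h(y)\ge\delta^Ty/\|D^{-1}\delta\|_2$.
\end{proof}

\begin{claim}\label{cc}
Let $D^{-1}:=\Pi+\frac1K\big(I+\frac1k\one\one^T\big)$. Then $D^{-1}>0$ and $\kappa\le K+2$. Moreover, $\OPT_R\le\sqrt{Gs}$ in case (i), and $\OPT_R\ge\eta\sqrt{LGs_0}/3$ in case (ii).
\end{claim}

\begin{proof}
The matrix $D^{-1}$ is symmetric and entrywise positive, and its eigenvalues lie in $[1/K,1+2/K]$.

In case (i), every $\delta\in\cD$ satisfies $0\le\Pi\delta\le D^{-1}\delta$, and so $\|\Pi\delta\|_2\le1$. Thus $\delta^Ty\le\delta^Tz=(\Pi\delta)^Tz\le\sqrt{Gs}$.

In case (ii), \eqref{spread} gives $\|\Pi y'\|_2^2=\sum_\chi\theta_\chi^2/G\le\|y'\|_2^2/(\eta L)$. Therefore
\[
\|D^{-1}y'\|_2\le\|\Pi y'\|_2+\frac2K\|y'\|_2\le\frac{3\|y'\|_2}{\sqrt{\eta L}},
\]
and $h(y)\ge y^Ty'/\|D^{-1}y'\|_2\ge\sqrt{\eta L}\,\|y'\|_2/3\ge\eta\sqrt{LGs_0}/3$.
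\end{proof}

\noindent{\bf Calling the algorithm.} For cases (a), (b) and (c) of the theorem, use the perturbation sets of Claims~\ref{ca}, \ref{cb} and \ref{cc}, respectively. In the last two, $\kappa=O(\rho\ell^{\xi_1})$, which is at most $\rho\log^\xi k$. Recall that $L\ge(\rho\ell^{\xi_1})^p$ and $s/s_0\le\ell^{\xi_1}$. In each claim, the bound in case (ii) therefore exceeds the bound $U$ in case (i) by a factor $\Omega(\rho\ell^{\xi_1/2})$, which is more than $2\rho$.

Run the algorithm, and evaluate the cost of its output to constant relative precision. If $\Phi$ is satisfiable, the output is a cover of cost at most $\rho U$ with probability at least $2/3$. If not, then with probability $1-o(1)$ either unsatisfiability has been reported or every cover costs more than $2\rho U$. The instance has length $2^{o(N)}$, and \eqref{tau} gives $\tau(k)/\log^\xi k=o(N)$. So $\Phi$ is decided in time $2^{o(N)}$, contradicting rETH.
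\end{proof}

\begin{remark}
Represent each group by a bundle of parallel edges, and join the bundles in series. Selections are then exactly the spanning trees of the resulting multigraph, and also its end-to-end paths. So Theorem~\ref{lb} holds for robust spanning tree and robust shortest path as well.
\end{remark}

\section{A Matching Robust-with-high-probability Approximation Algorithm}

In this section we discard any generator $r$ for which $\delta_r=0$ throughout $\cD$. The set $\{y\ge0:h(y)\le1\}$ is then bounded. The convex programs below are solved by the ellipsoid method \cite{GLS93}. We treat their solutions as exact, since small errors only change the constants.

Let $t_0$ be the least number such that the sets of individual cost at most $t_0$ cover $V$. Then $t_0\le\OPT_R\le nt_0$, and the case $t_0=0$ is trivial. By trying $O(\log 2n)$ scalings of $c^0$ and $\bC$, we may thus assume that $1/2\le\OPT_R\le1$. It suffices to succeed with constant probability, as we can repeat the algorithm and keep the cheapest cover found.

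\subsection{A Trade-off for Polyhedral and Ellipsoidal Uncertainty}

The sign condition on $D^{-1}$ enters through a standard notion from the theory of Banach lattices \cite{LT79}. The function $h$ is $p$-{\it convex} if
\[
h\big((u^p+v^p)^{1/p}\big)^p\le h(u)^p+h(v)^p\qquad\text{for all }u,v\ge0.
\]
Every $h$ is $1$-convex. If $h$ is $p$-convex, then induction and monotonicity give
\begin{equation}\label{maxp}
h\big(\max\{v^1,\ldots,v^M\}\big)\le\Big(\sum_{i=1}^Mh(v^i)^p\Big)^{1/p}\qquad\text{for all }v^1,\ldots,v^M\ge0 .
\end{equation}

\begin{lemma}\label{two}
If $\cD=\cD_2$ and $D^{-1}\ge0$, then $h$ is $2$-convex.
\end{lemma}

\begin{proof}
Let $P:=D^{-2}\ge0$. Optimizing along rays shows that $h(y)^2=\max_{\delta\ge0}(2\delta^Ty-\delta^TP\delta)$ for $y\ge0$. Let $y:=(u^2+v^2)^{1/2}$, and let $\delta$ attain this maximum. Put $\delta'_r:=\delta_ru_r/y_r$ and $\delta''_r:=\delta_rv_r/y_r$, both taken to be $0$ if $y_r=0$. Then $\delta'^Tu+\delta''^Tv=\delta^Ty$. By the Cauchy--Schwarz inequality, $\delta'_r\delta'_{r'}+\delta''_r\delta''_{r'}\le\delta_r\delta_{r'}$ for all $r,r'$. Since $P\ge0$, this gives $\delta'^TP\delta'+\delta''^TP\delta''\le\delta^TP\delta$. Hence $h(y)^2\le h(u)^2+h(v)^2$.
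\end{proof}

The next tail bound uses the symmetric-polynomial method of \cite{SSS95}.

\begin{lemma}\label{tail}
Let $Y$ be a sum of finitely many independent non-negative random variables $Y_i$ with finite means. For every integer $t\ge1$, $\ \Pr\big[Y>2\EE[Y]+t\max_iY_i\big]\le2^{-t}$.
\end{lemma}

\begin{proof}
We may assume $\EE[Y]>0$. Let $E$ be the sum of $Y_{i_1}\cdots Y_{i_t}$ over all ordered $t$-tuples of distinct indices. By independence, $\EE[E]\le\EE[Y]^t$. Summing over one index at a time gives $E\ge(Y-t\max_iY_i)^t$ whenever $Y\ge t\max_iY_i$. On the event in question we thus have $E>2^t\EE[Y]^t$, and Markov's inequality applies.
\end{proof}

\begin{theorem}\label{ub}
Consider robust {\sc SetCover} with $\cD=\cD_1$ or $\cD=\cD_2$. Let $p:=2$ if $\cD=\cD_2$ and $D^{-1}\ge0$, and let $p:=1$ otherwise. For every $\rho\ge1$, there is an $O\big(\rho\log(2k)\log(2|V|)\big)$-robust-with-high-probability algorithm that runs in time $2^{O(k\log(2k)/\rho^{2p})}$, times a polynomial in the input length.
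\end{theorem}

\begin{proof}
By Lemma~\ref{two}, $h$ is $p$-convex. Maximizing $\prod_ry_r$ over $\{y\ge0:h(y)\le1\}$ is a convex problem. Let $\bar y>0$ be a feasible point whose value is at least half the optimum. This choice is the one behind Lozanovskii's factorization \cite{Loz69}.

\begin{claim}\label{central}
If $z\ge0$ and $h(z)\le1$, then $\sum_r(z_r/\bar y_r)^p\le14k$.
\end{claim}

\begin{proof}
Let $\epsilon:=1/(2k)$ and $y:=((1-\epsilon)\bar y^p+\epsilon z^p)^{1/p}$. By $p$-convexity, $h(y)\le1$. Therefore
\[
4\ge\prod_r\Big(\frac{y_r}{\bar y_r}\Big)^p\ge(1-\epsilon)^k\prod_r\Big(1+\epsilon\Big(\frac{z_r}{\bar y_r}\Big)^p\Big)\ge\frac12\Big(1+\frac1{2k}\sum_r\Big(\frac{z_r}{\bar y_r}\Big)^p\Big).\qedhere
\]
\end{proof}

\noindent{\bf Enumeration.} Set $\sigma:=\lceil14k/\rho^{2p}\rceil$ and $R:=\lfloor\rho^p\rfloor+1$. Let $\cW$ consist of the following vectors, which we call {\it caps}:
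\begin{itemize}
\item the loads $u^j$ with $h(u^j)\le1$;
\item the vectors $w$ with $h(w)\le2$ that have at most $2\sigma$ non-zero coordinates, each of the form $w_r=2^i\bar y_r$ with an integer $1\le i\le\lceil\log14k\rceil$. This includes $w=0$.
\end{itemize}
Then $|\cW|\le n+2^{O(\sigma\log2k)}$, and $\cW$ can be listed within the time bound. We say that set $j$ {\it fits} the cap $w$ if $u^j\le\max\{\rho\bar y,w\}$.

\begin{claim}\label{pieces}
An optimal cover $J^*\subseteq[n]$ can be partitioned into at most $R$ pieces such that the sets in each piece fit a common cap.
\end{claim}

\begin{proof}
Let $z:=\sum_{j\in J^*}u^j$, so that $h(z)\le1$. Call an entry $u^j_r$ {\it large} if $u^j_r>\rho\bar y_r$. By Claim~\ref{central},
\[
\sum_{j\in J^*}\sum_r(u^j_r/\bar y_r)^p\le\sum_r(z_r/\bar y_r)^p\le14k.
\]
So the sets in $J^*$ have at most $14k/\rho^p\le\rho^p\sigma$ large entries in total, and each of their entries satisfies $u^j_r\le14k\bar y_r$.

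A set with more than $\sigma$ large entries forms a piece of its own, with cap $u^j$. Add the other sets one at a time to a current piece, and start a new piece as soon as the current one has at least $\sigma$ large entries. All pieces but at most one have at least $\sigma$ large entries, so there are at most $R$ pieces.

A piece of the second kind has fewer than $2\sigma$ large entries. Let $w_r$ be its greatest large entry in coordinate $r$, rounded up to the form $2^i\bar y_r$, and let $w_r:=0$ if there is none. Then $w\le2z$, so $w\in\cW$, and every set in the piece fits $w$.
\end{proof}

\noindent{\bf The convex program.} For each $w\in\cW$ we have variables $\lambda_w\ge0$ and $x^w\in\RR^n_+$, with $x^w_j=0$ unless $j$ fits $w$. Writing $x:=\sum_wx^w$, the constraints are
\begin{align}
&\sum_w\lambda_w=R,\qquad\cost(x)\le1,\label{p1}\\
&x^w\le\lambda_w\one,\qquad h(\bC^Tx^w)\le\lambda_w&&\forall w\in\cW,\label{p2}\\
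&\sum_w\min\Big\{\lambda_w,\sum_{j:\,v\in S_j}x^w_j\Big\}\ge1&&\forall v\in V.\label{p3}
\end{align}
The program is feasible. Indeed, let each piece from Claim~\ref{pieces}, with cap $w$, add $1$ to $\lambda_w$ and its incidence vector to $x^w$. Then raise $\lambda_0$ until the $\lambda_w$ sum to $R$. We find a feasible point in time polynomial in $|\cW|$ and the input length.

\medskip
\noindent{\bf Rounding.} Perform $M:=\lceil2R\ln(8|V|)\rceil$ independent trials. In trial $i$, draw a cap $w^i=w$ with probability $\lambda_w/R$, and then pick each set $j$ independently with probability $x^w_j/\lambda_w$. Let $X_j$ count how often $j$ is picked, and return $\widehat x:=\min\{X,\one\}$. Note that $\EE[X]=(M/R)x$.

\begin{claim}
With probability at least $1/2$, $\widehat x$ is a cover and $\cost(\widehat x)=O\big(\rho\log(2k)\log(2|V|)\big)$.
\end{claim}

\begin{proof}
We have $1-e^{-s}\ge\frac12\min\{1,s\}$ for $s\ge0$. So, by \eqref{p3}, each trial covers a given element with probability at least $1/(2R)$. Hence $\widehat x$ is a cover with probability at least $7/8$. By \eqref{p1} and Markov's inequality, $(c^0)^TX\le8M/R$ with probability at least $7/8$.

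Let $\mu^i:=\bC^Tx^{w^i}/\lambda_{w^i}$ be the expected load of trial $i$, given its cap. The vectors $\mu^i$ are independent, with mean $\bC^Tx/R$. By \eqref{p2}, $h(\mu^i)\le1$.

Set $t:=\lceil\log8k\rceil$. We apply Lemma~\ref{tail} twice in each coordinate: to the loads of the individual picks, conditioned on the caps, and to the $\mu^i$. Every set picked in trial $i$ fits $w^i$. So, with probability at least $1-2k2^{-t}\ge3/4$, we have both
\[
\bC^TX\le2\sum_i\mu^i+t\max\{\rho\bar y,w^1,\ldots,w^M\}
\qquad\text{and}\qquad
\sum_i\mu^i\le\frac{2M}R\,\bC^Tx+t\max_i\mu^i .
\]
By \eqref{maxp}, $h(\max_iw^i)\le2M^{1/p}$ and $h(\max_i\mu^i)\le M^{1/p}$. Also $h(\bar y)\le1$ and $h(\bC^Tx)\le1$. With probability at least $1/2$, all these events occur, and then
\[
\cost(\widehat x)\le\cost(X)\le12M/R+t\rho+4tM^{1/p}.
\]
Since $R\le2\rho^p$, we have $M/R=O(\log2|V|)$ and $M^{1/p}=O(\rho\log2|V|)$.
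\end{proof}

As $\OPT_R\ge1/2$, the theorem follows.
\end{proof}

\subsection{Polynomial Time and the Condition Number}

Theorem~\ref{lb} allows $\kappa$ to exceed $\rho$ by a polylogarithmic factor. A routine comparison with the ball shows that $\kappa$ cannot be taken much smaller.

\begin{lemma}\label{ball}
Robust {\sc SetCover} with $\cD=\cD_2$ has a polynomial-time $O(\kappa\log(2|V|))$-robust-with-high-probability algorithm.
\end{lemma}

\begin{proof}
Let $\lambda:=\lambda_{\min}(D)$. For $y\ge0$ we have $\lambda\|y\|_2\le h(y)\le\kappa\lambda\|y\|_2$. Since the loads are non-negative, an optimal cover satisfies
\[
(c^0)^Tx\le1,\qquad\|\bC^Tx\|_2\le1/\lambda,\qquad\sum_jx_j\|u^j\|_2^2\le1/\lambda^2 .
\]
Find a fractional cover $x$ satisfying these convex constraints. Set $\alpha:=\ln(8|V|)$, and pick each set $j$ independently with probability $\min\{1,\alpha x_j\}$. The result $\widehat x$ is a cover with probability at least $7/8$. Moreover, $\EE[(c^0)^T\widehat x]\le\alpha$ and $\EE\|\bC^T\widehat x\|_2^2\le(\alpha^2+\alpha)/\lambda^2$. By Markov's inequality, with probability at least $1/2$ the vector $\widehat x$ is a cover of cost $O(\alpha\kappa)$.
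\end{proof}

\begin{corollary}
Assume rETH, fix a rational $\nu>0$, and consider robust {\sc SetCover} with $|V|\le k$. Up to factors polylogarithmic in $k$, the best ratio achievable in randomized polynomial time is:
\begin{itemize}
\item $k^{1/2}$ for $\cD_1$;
\item $\min\{k^\nu,k^{1/2}\}$ for $\cD_2$ with $\kappa\le k^\nu$;
\item $\min\{k^\nu,k^{1/4}\}$ for $\cD_2$ with $D^{-1}>0$ and $\kappa\le k^\nu$.
\end{itemize}
\end{corollary}

\begin{proof}
For the upper bounds, use Lemma~\ref{ball}, and Theorem~\ref{ub} with $\rho=k^{1/(2p)}$. For the lower bounds, use Theorem~\ref{lb} with $\rho$ at most, and within a constant factor of, the stated ratio divided by $\log^\xi k$.
\end{proof}

\begin{remark}
We have $\min\{\kappa,k^{1/4}\}\le k^{1/8}\sqrt\kappa$, with equality at $\kappa=k^{1/4}$. Suppose one keeps the factor $\sqrt\kappa$ in the guarantee of \cite{Elb19} for $D^{-1}>0$ and ignores polylogarithmic factors. Then, for {\sc SetCover}, the exponent of $k$ can be lowered from $1/2$ to $1/8$ and, under rETH, no further.
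\end{remark}

\end{document}
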